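# Globally Optimal Risk-Seeking Reinforcement Learning: EVaR Optimization with Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The right-tail Entropic Value at Risk (`EVaR`) favors policies that can produce high returns. Ganguly et al. (2025) showed that a multi-timescale scheme for this objective converges to stationary points, without a rate and under assumptions that can fail in a two-armed bandit. We give a model-free algorithm that converges to the global optimum in every finite episodic Markov decision process. At level $\alpha$, its optimality gap after $n$ episodes obeys three bounds at once: $(1+o(1))\log(1/\alpha)/\log n$ in the worst case, an explicit $\tilde O(n^{-1/2})$ bound that adapts to the unknown optimal dual variable, and $O(1/n)$ in expectation on every fixed instance. Lower bounds show that the constant in the first bound and the orders of the other two cannot be improved. For smooth parameterized policies, we also obtain almost sure stationarity from one episode per update, with no assumption on the dual variable, the tilted variance or the smoothness of the objective.

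## 1 Introduction

Reinforcement learning (RL) usually ranks the policies of a Markov decision process (MDP) by their mean return. An agent that values rare successes needs another criterion, and this changes the structure of the problem. Suppose that one action pays $1/2$ and another pays $1$ with a small probability $p$. The mean favors the first action. A risk-seeking `EVaR` agent strictly prefers a lottery between the two, with odds that depend on $p$ (Section 3). It must therefore learn both which behaviors are good and how to randomize between them.

**Risk Measures:** Fix $\alpha\in(0,1)$ and put $\rho=\log(1/\alpha)$. The right-tail `EVaR` (Ahmadi-Javid, 2012) of a bounded random variable is

$$\mathrm{EVaR}_\alpha[X]=\inf_{\beta>0}\frac{\log\mathbb E[e^{\beta X}]+\rho}{\beta}.$$

**Problem Statement:** Consider an MDP with $S$ states, $A\ge2$ actions, horizon $T$, discount factor $\gamma\in[0,1]$ and rewards $r(s,a,s')\in[0,1]$. Its initial distribution and transition kernel are unknown, and the learner can only run episodes. Since `EVaR` commutes with positive affine maps, we normalize the return to $[0,1]$:

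$$w_h=\frac{\gamma^h}{\sum_{j<T}\gamma^j},\qquad r_h=w_h\,r(s_h,a_h,s_{h+1}),\qquad R=\sum_{h=0}^{T-1}r_h,\qquad b_h=\sum_{j=h}^{T-1}w_j.$$

Let $J(\pi)=\mathrm{EVaR}_\alpha[R]$ under $\pi$. Let $J^*$ be its supremum over all randomized, history-dependent policies. In particular, $J^*\ge\sup_\theta J(\pi_\theta)$ for every parameterized class. If a learner recommends $\pi_n$ after $n$ episodes, we write $\mathrm{gap}_n=J^*-J(\pi_n)$.

**Related Literature:** The closest result is Theorem 4 of Ganguly et al. (2025). It gives convergence to $\{\nabla J=0\}$ on the event that the iterates stay bounded. It assumes that $1/\beta$ lies in a compact subset of $(0,\infty)$, that the tilted variances are bounded below, and that $J$ has bounded third derivatives. It also needs inner loops of growing length. Jonnalagadda et al. (2026) obtain convergence to critical points for exponential utility with a fixed $\beta$.

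For risk-averse `EVaR`, Ni & Lai (2022) study policy gradients, and Hau et al. (2023) reduce planning to a grid of exponential-utility problems. That problem maximizes jointly over the policy and $\beta$, whereas ours is a max–min problem. For fixed $\beta$, Fei et al. (2021) analyze optimistic Q-learning. Essakine & Vernade (2026) reduce the sample-size factor from $e^{2\beta}$ to the optimal $e^\beta$, in our normalization, with a model-based method. Qi et al. (2022) optimize KL-constrained objectives with a fixed floor on $1/\beta$. Optimal mixtures appear in constrained MDPs (Beutler & Ross, 1985) and in risk-sensitive bandits (Tatlı et al., 2025). We know of no earlier finite-sample guarantee of global optimality for the risk-seeking `EVaR` of the return of an MDP.

**Our Contribution:** Theorem 1 proves the stationarity conclusion of Ganguly et al. with no inner loop, assuming only that the policy is smooth in its parameter. Our main result, Theorem 2, replaces stationarity by global optimality, needs no regularity assumption, and gives rates. Theorem 3 gives the corresponding lower bounds.

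## 2 Proposed Method

We first collect the facts needed to estimate `EVaR`. We then optimize it, first over a parameterized class and then over all policies.

### 2.1 `EVaR` Estimation

For a policy $\pi$, define

$$\Lambda_\pi(\beta)=\log\mathbb E_\pi[e^{\beta R}],\qquad K_\pi(\beta)=\beta\Lambda_\pi'(\beta)-\Lambda_\pi(\beta),\qquad G_\pi(x)=x\big(\Lambda_\pi(1/x)+\rho\big).$$

Extend $G_\pi$ continuously by $G_\pi(0)=\operatorname{ess\,sup}R$, so that $J(\pi)=\min_{x\ge0}G_\pi(x)$. The derivatives $\Lambda_\pi'\in[0,1]$ and $\Lambda''_\pi\in[0,1/4]$ are the mean and variance of $R$ under the law tilted by $e^{\beta R}$. Hence

$$0\le K_\pi(\beta)\le\beta,\quad 0\le K'_\pi(\beta)\le\frac\beta4,\quad G_\pi'(x)=\rho-K_\pi(1/x),\quad G_\pi''(x)=\frac{\Lambda_\pi''(1/x)}{x^3}.\tag{1}$$

Thus $G_\pi$ is either strictly convex or affine with slope $\rho$. It has a unique minimizer, which lies in $[0,1/\rho]$ and may equal $0$.

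Given $m$ independent returns, let $\vartheta$ and $\omega$ be the running averages of $e^{\beta R}$ and $Re^{\beta R}$. Our estimates are

$$\hat\Lambda=\log\vartheta,\qquad\hat\Lambda'=\omega/\vartheta,\qquad\hat K=\beta\hat\Lambda'-\hat\Lambda\in[0,\beta].\tag{2}$$

**Lemma 1.** *Let $\ell>0$.*

1. *If $Y$ is a sum of independent $[0,B]$-valued variables and $\nu\in(0,1]$, then $|Y-\mathbb EY|\le\nu\,\mathbb EY+B\ell/\nu$ with probability at least $1-2e^{-\ell}$.*
2. *For $\beta\ge0$, with probability at least $1-4e^{-\ell}$, all three estimates in (2) have error at most $8(1+\beta)\sqrt{e^\beta\ell/m}$.*

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\pm\nu Y/B}\le\exp((\pm\nu+\nu^2)\mathbb EY/B)$. Markov's inequality gives Part 1.

For Part 2, let $\zeta=\sqrt{e^\beta\ell/m}$ and $Z=\mathbb E\vartheta\ge1$. The claim is trivial if $\zeta>1/4$. Otherwise, Part 1 with $\nu=\zeta$ puts $\vartheta$ and $\omega$ within $2\zeta Z$ of their means. The errors of $\hat\Lambda$ and $\hat\Lambda'$ are then at most $4\zeta$ and $8\zeta$. $\square$

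### 2.2 `EVaR` Optimization over a Parameterized Class

Write $J(\theta)=J(\pi_\theta)$ for $\theta\in\mathbb R^p$. We combine the variational form of the entropic risk (Ben-Tal & Teboulle, 2007) with one-measurement simultaneous perturbation (Spall, 1997), and add a slowly vanishing floor on $x$. For $u=(y,\mu)\in\mathcal U=[0,1/\rho]\times[0,1]$, set

$$f_\sigma(u,R)=\rho x+\mu+x\big(e^{(R-\mu)/x}-1\big)+\tfrac\sigma2\|u\|^2,\qquad x=y+\sigma.$$

---

**Algorithm 1** Single-loop `EVaR` ascent

Choose $\theta_1$, $u_1\in\mathcal U$ and $a\in(7/8,1]$. Put $a_t=t^{-a}$, $\xi_t=t^{-1/2}$, $c_t=t^{-1/8}$ and $\sigma_t=(\log(t+2))^{-1/2}$. For $t=1,2,\dots$:

1. Draw $\Delta_t$ uniformly from $\{\pm1\}^p$ and observe one return $R_t$ of $\pi_{\theta_t+c_t\Delta_t}$.
2. Set $u_{t+1}=\mathrm{Proj}_{\mathcal U}\big(u_t-\xi_t\nabla_uf_{\sigma_t}(u_t,R_t)\big)$.
3. Set $\theta_{t+1}=\theta_t+(a_t/c_t)f_{\sigma_t}(u_t,R_t)\Delta_t$.

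---

**Theorem 1.** *Suppose that all action probabilities of $\pi_\theta$ are positive and $C^2$ in $\theta$. Then $J$ is $C^1$, and almost surely on $\{\sup_t\|\theta_t\|<\infty\}$,*

$$J(\theta_t)\text{ converges}\qquad\text{and}\qquad\nabla J(\theta_t)\to0.$$

*If the first two derivatives of $\log\pi_\theta$ are bounded, as for linear softmax policies, both conclusions hold almost surely, whether or not the iterates are bounded.*

*Proof.* (Sketch) The floor makes every smoothness and variance constant at most $e^{O(1/\sigma_t)}=t^{o(1)}$. The polynomial separation of the timescales absorbs these factors. The gradients of the regularized objectives converge uniformly to $\nabla J$, even where the minimizing $x$ is $0$. Appendix A.1 contains the full proof. $\square$

The theorem makes no second-order claim. Section 3 shows that $J$ need not be twice differentiable.

### 2.3 Global `EVaR` Optimization

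For fixed $\beta$, the exponential Bellman equations (Howard & Matheson, 1972) are

$$V_T^*=1,\qquad Q_h^*(s,a)=\mathbb E[e^{\beta r_h}V^*_{h+1}(s')\mid s,a],\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$

Put $Z=\mathbb EV_0^*(s_0)$ and $R_{<h}=\sum_{j<h}r_j$. Telescoping gives, for every policy,

$$Z-\mathbb E_\pi e^{\beta R}=\mathbb E_\pi\sum_he^{\beta R_{<h}}\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big),\qquad\mathbb E_\pi\big[e^{\beta R_{<h}}Q_h^*(s_h,a_h)\big]\le Z.\tag{3}$$

So $\Lambda(\beta):=\sup_\pi\Lambda_\pi(\beta)=\log Z$ is attained in the finite set $\mathcal D$ of deterministic, time-dependent Markov policies.

Let $\Phi=\max_{\pi\in\mathcal D}G_\pi$, so that $J^*\le\min\Phi$. The function $\Phi$ is convex. It is not constant on any interval, because each $G_\pi$ takes each value at most twice. It therefore has a unique minimizer $x^*\in[0,1/\rho]$. Write $\beta^*=1/x^*\in[\rho,\infty]$.

The *mixture* $\pi^\lambda$ of $\pi^-$ and $\pi^+$ follows $\pi^+$ for the whole episode with probability $\lambda$, and follows $\pi^-$ otherwise. Subscripts $\pm$ refer to these two policies.

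**Lemma 2.** *Let $\beta>0$ and $\eta\ge0$, suppose that $\Lambda_\pm(\beta)\ge\Lambda(\beta)-\eta$, and put $\bar K=(1-\lambda)K_-(\beta)+\lambda K_+(\beta)$. Then*

$$J^*-J(\pi^\lambda)\le\Phi(1/\beta)-J(\pi^\lambda)\le\frac{\eta+(\rho-\bar K)_+}{\beta}+\frac{(\bar K-\rho)_+}{\rho}.\tag{4}$$

*If $\eta=0$, then also $J^*-J(\pi^\lambda)\le C(\bar K-\rho)^2$, with $C$ independent of $\lambda$.*

*Proof.* Let $v=(1-\lambda)\Lambda_-'(\beta)+\lambda\Lambda_+'(\beta)\in[0,1]$. By concavity of the logarithm and convexity of $\Lambda_\pm$, for every $y>0$,

$$\Lambda_{\pi^\lambda}(y)\ge(1-\lambda)\Lambda_-(y)+\lambda\Lambda_+(y)\ge yv-\bar K.$$

Thus $(\Lambda_{\pi^\lambda}(y)+\rho)/y\ge v-(\bar K-\rho)_+/\rho$ for $y\ge\rho$. The same holds for $y<\rho$, since the left side then exceeds $1$. Moreover, $\beta v\ge\Lambda(\beta)-\eta+\bar K=\beta\Phi(1/\beta)-\eta-(\rho-\bar K)$. This proves (4).

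Now let $\eta=0$ and $x=1/\beta$. The two policies have the same exponential moment, so

$$G_{\pi^\lambda}(x)=\Phi(x),\qquad G'_{\pi^\lambda}(x)=\rho-\bar K.\tag{5}$$

On the compact set $\{\lambda:\bar K\ge\rho/2\}$ the return is nonconstant. Hence $G''_{\pi^\lambda}\ge c>0$ on $[x/2,2x]$, uniformly over this set. If $|\bar K-\rho|\le\min\{\rho/2,cx/2\}$, the minimizer lies in that interval and $J(\pi^\lambda)\ge\Phi(x)-(\bar K-\rho)^2/(2c)$. Otherwise use $J^*-J(\pi^\lambda)\le1$. $\square$

**Proposition 1.** *We have $J^*=\Phi(x^*)$, and a mixture of two policies in $\mathcal D$ is optimal.*

*Proof.* If $x^*>0$, there are policies attaining $\Phi(x^*)$ with $G'_-(x^*)\ge0\ge G_+'(x^*)$. Choose $\lambda$ with $\bar K=\rho$ and apply (4). If $x^*=0$, some $\pi\in\mathcal D$ attains $\Phi$ along a sequence $x_j\downarrow0$. Then $G_\pi(x_j)\ge G_\pi(0)=\Phi(0)$, and convexity gives $J(\pi)=\Phi(0)$. $\square$

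It follows that $x^*$ minimizes $G_\pi$ for every optimal $\pi$. Our algorithm searches for $\beta^*$ and then estimates the mixing weight. It runs in epochs $k=1,2,\dots$. Given $\delta\in(0,1)$, epoch $k$ uses

$$N=2^k,\quad L=\Big\lceil30\log\frac{2SATN}\delta\Big\rceil,\quad\eta(\beta)=L^2\sqrt{\frac{T^5SAe^\beta}N},\quad\bar\beta=\log\frac N{T^5SAL^{12}}.$$

Note that $L\ge62$, $\bar\beta\le\log N\le L/30$ and $\eta(\bar\beta)=L^{-4}$.

The inner recursion adapts the optimistic Q-learning of Jin et al. (2018) and Fei et al. (2021). We add a multiplicative slack, which yields the factor $e^\beta$ without estimating a model. Put $\nu=\eta(\beta)/(T^2L)$, $B=2TL/\nu$ and $M_h=e^{\beta b_h}$. A *run* starts from $Q_h\equiv M_h$ and $U_h\equiv0$, and plays greedily for $N$ episodes. On the $i$th visit to $(h,s,a)$, with next state $s'$, it updates

$$\begin{aligned}U_h(s,a)&\leftarrow U_h(s,a)+\tfrac{T+1}{T+i}\big(e^{\beta r_h}V_{h+1}(s')-U_h(s,a)\big),\\ Q_h(s,a)&\leftarrow\min\Big\{M_h,\ \frac{U_h(s,a)+BM_h/i}{1-\nu}\Big\},\end{aligned}\tag{6}$$

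where $V_h=\max_aQ_h(\cdot,a)$ and $V_T=1$. The run returns the greedy policy from the start of a uniformly chosen episode.

A *probe* at $\beta$ performs $L$ independent runs and evaluates each returned policy by (2) on $N$ fresh episodes. It returns the policy $\pi$ with the largest $\hat\Lambda$, together with its $\hat K$. We call the probe *good* if

$$\Lambda_\pi(\beta)\ge\Lambda(\beta)-\eta(\beta)\qquad\text{and}\qquad|\hat K-K_\pi(\beta)|\le\eta(\beta).$$

**Lemma 3.** *For $0<\beta\le\bar\beta$, a probe is good with probability at least $1-2^{-L}-4Le^{-L}$.*

The proof is in Appendix A.2.

---

**Algorithm 2** Global `EVaR` optimization (epoch $k$)

1. **Scan.** Probe $\beta=\rho,\rho+1,\dots$ while $\beta\le\bar\beta$. Stop at the first probe with $\hat K\ge\rho-L\eta(\beta)$.
   - (a) If no probe qualifies, output the last probed policy, or any policy if $\bar\beta<\rho$.
   - (b) If the qualifying probe has $\hat K\le\rho$, output its policy.
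   - (c) Otherwise continue. Here $\beta\ge\hat K>\rho$, so $\beta-1$ was probed and had $\hat K<\rho$.
2. **Bisect.** Halve $[\beta-1,\beta]$ a total of $k$ times by probing midpoints, keeping $\hat K\le\rho$ at the left end and $\hat K>\rho$ at the right end. Let $\pi^-,\pi^+$ be the policies of the final left and right ends. Reset $\beta$ to the right end.
3. **Refine.** Evaluate each of $\pi^\pm$ at $\beta$ on $L^2N$ fresh episodes. Let $\tilde\beta$ be the projection of
$$\beta-(\hat\Lambda_+-\hat\Lambda_-)/(\hat\Lambda'_+-\hat\Lambda'_-)$$
onto $\{y\ge0:|y-\beta|\le L\eta(\beta)\}$. If the denominator vanishes, put $\tilde\beta=\beta$.
4. **Mix.** Evaluate each of $\pi^\pm$ at $\tilde\beta$ on $L^2N$ fresh episodes. Output $\pi^\lambda$, where $\lambda\in[0,1]$ minimizes $|(1-\lambda)\hat K_-+\lambda\hat K_+-\rho|$.

---

An epoch makes at most $L$ probes and so uses at most $6L^2N$ episodes. We pad it to exactly this length. The recommendation $\pi_n$ is the output of the last completed epoch, and is arbitrary before then. The algorithm stores $O(SAT)$ numbers.

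**Theorem 2** (Global convergence). *There is a universal constant $C$ such that the following holds for every MDP and every $\alpha\in(0,1)$. Put*

$$\ell_n=\log\frac{2SATn}\delta,\qquad\Gamma_n=\log\frac n{CT^5SA\,\ell_n^{14}}.$$

*With probability at least $1-\delta$, Parts 1 and 2 hold for all $n$ simultaneously.*

1. **Worst-case rate:** *If $\Gamma_n>0$, then*
$$\mathrm{gap}_n\le\frac\rho{\Gamma_n}+\frac1{\rho\,\Gamma_n^2}.$$
2. **Adaptive rate:** *If $\beta^*<\infty$, then*
$$\mathrm{gap}_n\le C\Big(1+\frac1\rho\Big)\ell_n^7\sqrt{\frac{T^5SA\,e^{\beta^*}}n}.$$

*In addition:*

3. **Rate on a fixed MDP:** *Whether or not $\beta^*$ is finite, and with constants depending on the MDP, $\alpha$ and $\delta$,*
$$\mathbb E[\mathrm{gap}_n]=O(1/n),\qquad\mathrm{gap}_n=O\Big(\frac{\log\log n}n\Big)\quad\text{almost surely}.$$

*Proof.* (Sketch) Inequality (4) converts the accuracy of the probes into an optimality gap. Convexity forces the scan to stop before $\beta^*+2$. Since $\mathcal D$ is finite, the two selected policies eventually have an exactly optimal mixture. Only the error in the weight then remains, and Lemma 2 shows that its cost is quadratic. Appendix A.3 contains the full proof. $\square$

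**Corollary 1.** *For $\varepsilon\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 finds an $\varepsilon$-optimal policy within*

$$O_\alpha\Big(T^5SA\;\alpha^{-1/\varepsilon}\big(\varepsilon^{-1}+\log(2SAT/\delta)\big)^{14}\Big)$$

*episodes.*

*Proof.* The bound in Part 1 is at most $\varepsilon$ once $\Gamma_n\ge\rho/\varepsilon+\rho^{-2}$. Solve this condition for $n$. $\square$

## 3 Lower Bounds

Our hard instances use Bernoulli returns. Let $j(p)$ be the `EVaR` of a Bernoulli$(p)$ variable. It is concave in $p$, being an infimum of concave functions, and it equals $1$ for $p\ge\alpha$.

For $0<p<\alpha$, (1) shows that $q=j(p)>p$ is the tilted success probability at the minimizer $\beta_p$. Writing $\mathrm{kl}$ for the binary relative entropy, we have

$$\mathrm{kl}(q\|p)=\rho,\qquad e^{\beta_p}=\frac{q(1-p)}{p(1-q)},\qquad pj'(p)=\frac{q-p}{\beta_p(1-p)}\ge\frac\rho{\beta_p^2}.\tag{7}$$

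The formula for $j'$ follows from the envelope theorem. The inequality uses $\beta_p(q-p)=\mathrm{kl}(q\|p)+\mathrm{kl}(p\|q)\ge\rho$.

**Remark.** Take two actions paying $0$ and $1$, and play the second with probability $p=1/(1+e^{-\theta})$. For $p\ge\alpha$ the minimizing $x$ is $0$. As $p\uparrow\alpha$, we have $\log(\alpha/p)=\mathrm{kl}(1\|p)-\mathrm{kl}(q\|p)=O(\sqrt{1-q})$, so $\beta_p=O(\log\frac1{\alpha-p})$. By (7), $j'(p)/(\alpha-p)\to\infty$, and $J$ is not twice differentiable. This bandit thus violates the compactness and smoothness assumptions of Ganguly et al. Theorems 1 and 2 both cover it.

**Theorem 3.** *Fix $\alpha$ and any learner, with no restriction on its memory, computation or output policy.*

1. *For each large $n$, there is an MDP with $A=2$, $S=O(\log^2n)$ and $T=O(\log^3n)$ on which*
$$\mathbb E[\mathrm{gap}_n]\ge(1-o(1))\frac\rho{\log n}.$$
2. *Fix $A\ge2$, $0\le d<T$, $\gamma>0$ and a sufficiently large $\beta$. For each large $n$, there is an MDP with $A^d\le S\le2A^d+2$ and $\beta^*=\beta$ on which*
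$$\mathbb E[\mathrm{gap}_n]\ge\frac\rho{32\beta^2}\sqrt{\frac{SA\,e^{b_d\beta}}n}.$$
3. *There are a constant $c>0$ and four-state MDPs indexed by $p$ in an interval, neither depending on the learner, such that $\limsup_nn\,\mathbb E[\mathrm{gap}_n]\ge c$ for almost every $p$.*

The proof is in Appendix A.4. Take $\delta=1/n$ in Theorem 2. Together with Part 1, this shows that the minimax expected gap over MDPs with $S,A,T\le\log^4n$ is asymptotic to $\log(1/\alpha)/\log n$.

In Part 2, the choice $\gamma=1-1/T$ gives $b_d\ge1-2d/T$, so $e^{b_d\beta}\ge e^{\beta-2}$ when $T\ge d\beta$. For fixed $\alpha$, the factor $\sqrt{SAe^{\beta^*}/n}$ is therefore necessary, up to logarithms and powers of $T$ and $\beta^*$. Part 3 shows that no learner has expected gap $o(1/n)$ on every fixed MDP.

## 4 Conclusion

Risk-seeking `EVaR` can be optimized globally, without a model, in every finite episodic MDP. A single algorithm attains both the optimal worst-case constant and the optimal order on fixed instances. The global method is tabular and outputs a mixture of two time-dependent policies. Within a prescribed parameterized class, we prove stationarity only. We have not optimized the powers of $T$ or of the logarithms, and we do not determine the worst-case rate when $S$, $A$ and $T$ stay fixed as $n$ grows.

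## A Proofs

### A.1 Proof of Theorem 1

It suffices to treat the case of bounded derivatives. In the general case, compose $\pi_\theta$ with a smooth, compactly supported map that equals the identity on the ball of radius $M+\sqrt p$. This leaves the iterates unchanged on $\{\sup_t\|\theta_t\|\le M\}$, and we take the union over integers $M$.

Let $P_\theta$ be the law of the trajectory on the finite set of feasible trajectories. Its first two derivatives are bounded, and the score $\psi_\theta=\nabla\log P_\theta$ is bounded and Lipschitz.

Put $F_t(\theta,u)=\mathbb E_\theta f_{\sigma_t}(u,R)$. The term $xe^{(R-\mu)/x}$ is the perspective of a convex function, so $F_t$ is $\sigma_t$-strongly convex in $u$. Denote its minimizer on $\mathcal U$ by $u_t^*(\theta)$ and its minimum by $J_t(\theta)$. By Danskin's theorem, $\nabla J_t(\theta)=\nabla_\theta F_t(\theta,u_t^*(\theta))$.

**Step 1: Uniform approximation.** With $m=\mathbb E_\theta e^{(R-\mu)/x}$, we have

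$$F_t(\theta,u)=G_\theta(x)+x(m-1-\log m)+\tfrac{\sigma_t}2\|u\|^2.$$

The middle term is nonnegative and vanishes at $\mu=x\Lambda_\theta(1/x)\in[0,1]$. Let $C_0=\rho+\max_{\mathcal U}\|u\|^2/2$. Taking $y$ to be the minimizer of $G_\theta$ and using $G_\theta'\le\rho$, we get $J\le J_t\le J+C_0\sigma_t$. Hence, at $u_t^*(\theta)$,

$$G_\theta(x)-J(\theta)\le C_0\sigma_t,\qquad x(m-1-\log m)\le C_0\sigma_t.\tag{8}$$

For every $\varepsilon>0$ there is $C_\varepsilon$ with $|m-1|\le\varepsilon+C_\varepsilon(m-1-\log m)$. Since $x$ is bounded, $x|m-1|\to0$ uniformly in $\theta$.

For any law $P$ on trajectories, let $x(P)$ be the unique minimizer of $G_P$. Suppose that $P_i\to P$, $x_i\to x$ and $G_{P_i}(x_i)-\min G_{P_i}\to0$. Then, for every $z>0$,

$$G_P(x)\le\liminf_iG_{P_i}(x_i)\le G_P(z).$$

For $x>0$ the first inequality is continuity. For $x=0$ it follows from $G_{P_i}(x_i)\ge R(\tau)+x_i\log P_i(\tau)$, applied to each trajectory with $P(\tau)>0$. Hence $x=x(P)$. By compactness of the simplex, $x(\cdot)$ is uniformly continuous, and the value $x$ in (8) tends to $x(P_\theta)$ uniformly in $\theta$.

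Let $v(P,x)$ be $x$ times the law obtained by tilting $P$ by $e^{R/x}$, and put $v(P,0)=0$. This map is continuous. Since $\mathbb E_\theta\psi_\theta=0$,

$$\nabla J_t(\theta)=m\sum_\tau v(P_\theta,x)(\tau)\,\psi_\theta(\tau)\longrightarrow\sum_\tau v(P_\theta,x(P_\theta))(\tau)\,\psi_\theta(\tau)$$

uniformly in $\theta$. The limit is uniformly continuous. As $J_t\to J$ uniformly, it equals $\nabla J$.

**Step 2: Tracking.** Write $X\lesssim Y$ if $X\le Ce^{C/\sigma_t}Y$ for a deterministic constant $C$. This factor is $t^{o(1)}$. For $\sigma\in[\sigma_{t+1},\sigma_t]$, the function $\mathbb E_\theta f_\sigma(u,R)$ and its derivatives up to order two in $(\theta,u,\sigma)$ are $\lesssim1$ in norm. So are $f_\sigma$ and $\nabla_uf_\sigma$.

By strong convexity, the minimizer is Lipschitz in $(\theta,\sigma)$ with constant $\lesssim1$. Thus $\nabla J_t$ has Lipschitz constant $\lesssim1$, and

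$$\|u_{t+1}^*(\theta_{t+1})-u_t^*(\theta_t)\|\lesssim a_t/c_t+1/t\lesssim t^{-3/4}.$$

Let $d_t=\|u_t-u_t^*(\theta_t)\|$. The stochastic gradient in $u$ has conditional bias $\lesssim c_t$. Since projection is nonexpansive and $\mathcal U$ is bounded,

$$\mathbb Ed_{t+1}^2-(1-2\sigma_t\xi_t)\mathbb Ed_t^2\lesssim\xi_tc_t+\xi_t^2+t^{-3/4}\lesssim t^{-5/8}.$$

Multiply by $t^{-q}$, where $3/8<q<a-1/2$, and sum by parts. This gives $\sum_t\sigma_tt^{-q-1/2}\mathbb Ed_t^2<\infty$. Consequently, $\sum_ta_te^{C/\sigma_t}\mathbb Ed_t^2<\infty$ for every $C$.

**Step 3: Ascent.** Let $\mathcal F_t$ be the history before $\Delta_t$ is drawn. Taylor expansion in $c_t\Delta_t$ gives

$$\theta_{t+1}=\theta_t+a_t\big(\nabla J_t(\theta_t)+e_t+W_t\big).$$

Here $e_t$ is $\mathcal F_t$-measurable with $\|e_t\|\lesssim d_t+c_t$, and $W_t$ is a martingale difference with $\|W_t\|\lesssim1/c_t$.

The inequality $e^z(1-z)\le1$ gives $\partial_\sigma f_\sigma\le C_0$, so $J_{t+1}\ge J_t-C_0(\sigma_t-\sigma_{t+1})$. Therefore

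$$\mathbb E[J_{t+1}(\theta_{t+1})\mid\mathcal F_t]\ge J_t(\theta_t)+\tfrac{a_t}2\|\nabla J_t(\theta_t)\|^2-z_t-C_0(\sigma_t-\sigma_{t+1}),$$

where $0\le z_t\lesssim a_t\|e_t\|^2+a_t^2/c_t^2$. Step 2 shows that $\sum_t\mathbb Ez_t<\infty$. The $J_t$ are uniformly bounded, so submartingale convergence implies that $J_t(\theta_t)$, and hence $J(\theta_t)$, converges almost surely. Summing expectations also gives

$$\sum_ta_t\big(\|\nabla J_t(\theta_t)\|^2+\|e_t\|^2\big)<\infty\quad\text{almost surely}.\tag{9}$$

The martingale $\sum_ta_tW_t$ is bounded in $L^2$, so it converges almost surely.

Let $t'$ be the first index with $\sum_{s=t}^{t'}a_s\ge1$. By (9), Cauchy–Schwarz and the convergence of this martingale,

$$\max_{t\le s\le t'}\|\theta_s-\theta_t\|\to0,\qquad\min_{t\le s\le t'}\|\nabla J_s(\theta_s)\|\to0.$$

The uniform convergence and uniform continuity from Step 1 now give $\nabla J(\theta_t)\to0$. $\square$

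### A.2 Proof of Lemma 3

We have $\nu^2=TSAL^2e^\beta/N$ and $\nu\le1/(32T^2)$. After $i\ge1$ visits, $U_h(s,a)$ is a weighted average of its targets. The weights $\kappa_i^j$ are deterministic and satisfy (Jin et al., 2018, Section 4 and Lemma 4.1)

$$\sum_{j=1}^i\kappa_i^j=1,\qquad\kappa_i^j\le\frac{2T}i,\qquad\sum_{i\ge j}\kappa_i^j=1+\frac1T.$$

Generate the successive next states of each triple $(h,s,a)$ in advance as an i.i.d. sequence. Let $Y_i$ be the weighted average with $V_{h+1}^*$ in place of $V_{h+1}$. By Lemma 1 and a union bound, with probability at least $1-2SATNe^{-L}\ge1-1/N$,

$$|Y_i-Q_h^*(s,a)|\le\nu Q_h^*(s,a)+BM_h/i\quad\text{for all }h,s,a\text{ and }i\le N.\tag{10}$$

Work on this event. Induction over the updates gives $U_h\ge Y_i$ and $Q_h\ge Q_h^*$.

Let $g_h=\big(\frac{1+\nu}{1-\nu}\big)^{T-h}$, so that $g_h\le1+4T\nu\le2$. Write $Q^t,V^t$ for the tables at the start of episode $t$, and define

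$$e_h^t=M_h^{-1}(Q_h^t-g_hQ_h^*)_+(s_h^t,a_h^t)\in[0,1],\qquad e_T^t=0.$$

Greedy play gives $V_{h+1}^t(s_{h+1}^t)\le g_{h+1}V^*_{h+1}(s_{h+1}^t)+M_{h+1}e_{h+1}^t$. Suppose that $(h,s_h^t,a_h^t)$ was previously visited in episodes $t_1,\dots,t_i$, with $i\ge1$. Then

$$U_h\le g_{h+1}Y_i+M_h\sum_j\kappa_i^je_{h+1}^{t_j}.$$

Combining this with (6) and (10) yields

$$e_h^t\le\frac1{1-\nu}\Big(\frac{3B}i+\sum_{j=1}^i\kappa_i^je_{h+1}^{t_j}\Big).$$

Put $E_h=\sum_te_h^t$. First visits contribute at most $SA$, so

$$E_h\le SA+\frac{3BSA(1+\log N)+(1+1/T)E_{h+1}}{1-\nu}\le\frac{BSAL}3+\frac{1+1/T}{1-\nu}E_{h+1}.$$

Since $\big(\frac{1+1/T}{1-\nu}\big)^T\le4$, we obtain $E_h\le3T^2SAL^2/\nu$.

At each visited pair, optimism gives $V_h^*-Q_h^*\le Q_h^t-Q_h^*\le4T\nu Q_h^*+M_he_h^t$. Also, $e^{\beta R_{<h}}M_h\le e^\beta$. When (10) fails, the sum inside the first expectation on the right of (3) is at most $Te^\beta$. Averaging (3) over the episodes, the policy $\pi$ returned by the run satisfies

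$$\mathbb E\big[Z-e^{\Lambda_\pi(\beta)}\big]\le4T^2\nu Z+\frac{3T^3SAL^2e^\beta}{\nu N}+\frac{Te^\beta}N\le8T^2\nu Z.$$

By Markov's inequality, $\Lambda(\beta)-\Lambda_\pi(\beta)\le-\log(1-16T^2\nu)\le32T^2\nu$ with probability at least $1/2$. One of the $L$ runs therefore succeeds, except with probability $2^{-L}$.

By Lemma 1, all evaluation errors are at most $L\sqrt{e^\beta L/N}\le\sqrt L\,\nu$, except with probability $4Le^{-L}$. The selected policy then loses at most $32T^2\nu+2\sqrt L\,\nu\le T^2L\nu=\eta(\beta)$. $\square$

### A.3 Proof of Theorem 2

Consider the event that all probes of an epoch are good and that the two evaluations in Step 4 satisfy Lemma 1 with $\ell=L$. It fails with probability at most $21L^22^{-L}\le2^{-L/2}\le\delta/N^2$. These bounds sum to less than $\delta$ over all epochs.

Below, $\beta$ denotes the final value of that variable in the epoch, and $\eta=\eta(\beta)$. In cases (a) and (b), both $\pi^-$ and $\pi^+$ denote the output policy.

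**Step 1: The scan does not overshoot.** Let $\beta^*<\infty$. Suppose that a good probe at $y\ge\beta^*+1$ returns $\pi$, and put $x=1/y$. By convexity,

$$G_\pi(x)+(\rho-K_\pi(y))(x^*-x)\le G_\pi(x^*)\le\Phi(x^*)\le\Phi(x)\le G_\pi(x)+x\eta(y).$$

So $\rho-K_\pi(y)\le\eta(y)\beta^*/(y-\beta^*)\le y\eta(y)$. Thus $\hat K\ge\rho-L\eta(y)$, and the scan stops. It follows that

$$\beta\le\beta^*+2,\quad\text{and case (a) cannot occur if }\beta^*+2\le\bar\beta.\tag{11}$$

**Step 2: The gap of one epoch.** Consider case (a) with $\bar\beta>1$. If a probe was made, then $\beta>\bar\beta-1$ and $K_\pi(\beta)\le\rho$. By (4),

$$\mathrm{gap}\le\frac\rho{\bar\beta-1}+\frac1{\rho L^4}.\tag{12}$$

If no probe was made, then $\bar\beta<\rho$ and (12) is trivial.

In case (b), we have $|K_\pi(\beta)-\rho|\le(L+1)\eta$.

In case (c), the final interval has length $1/N$. The function $\Lambda$ is $1$-Lipschitz and $\Lambda_-$ is nondecreasing. Together with (1), this gives

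$$\Lambda_\pm(\beta)\ge\Lambda(\beta)-2\eta,\qquad K_-(\beta)\le\rho+2\eta,\qquad K_+(\beta)\ge\rho-\eta.\tag{13}$$

Some weight therefore has $|\bar K-\rho|\le2\eta$ at $\beta$. By Lemma 1 and (1), the estimates made at $\tilde\beta$ differ from $K_\pm(\beta)$ by at most $\eta+L\eta(\beta+1)/4\le L^2\eta/50$. So the chosen weight has $|\bar K-\rho|\le2\eta+L^2\eta/25$.

Since $\beta\ge\rho$, (4) gives in both cases (b) and (c)

$$\mathrm{gap}\le L^2\eta(\beta)/\rho\le1/(\rho L^2).\tag{14}$$

**Step 3: Parts 1 and 2.** Before the first epoch ends, both parts are trivial for large $C$. Afterwards, the last completed epoch satisfies $N\le n=O(L^2N)$ and $L=O(\ell_n)$, with universal constants. For large $C$ we thus have $\Gamma_n\le\bar\beta-1\le L$. Part 1 follows from (12) and (14).

If $\beta^*+2\le\bar\beta$, then (11) and (14) give $\mathrm{gap}\le L^2\eta(\beta^*+2)/\rho$. Otherwise $\mathrm{gap}\le1\le L^4\eta(\beta^*+2)$. Substituting the definition of $\eta$ proves Part 2.

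**Step 4: Exact identification.** Fix the MDP. We distinguish two types of pairs $(\pi^-,\pi^+)\in\mathcal D^2$:

- *Type I:* every mixture of the pair is optimal.
- *Type II:* $\beta^*<\infty$, $\Lambda_\pm(\beta^*)=\Lambda(\beta^*)$, $K_-(\beta^*)\le\rho\le K_+(\beta^*)$ and $K_-(\beta^*)<K_+(\beta^*)$.

We claim that, beyond some deterministic epoch, good probes always produce a pair of one of these types. If $\beta^*<\infty$, we also claim that $\beta\to\beta^*$ uniformly over outcomes with good probes.

Take any sequence of such outcomes with $k\to\infty$. Since $\mathcal D$ is finite, we may pass to a subsequence on which the case and the pair are constant and $\beta\to\beta_\infty\in[\rho,\infty]$. It suffices to verify both claims along this subsequence. Recall that $\eta\le L^{-4}$ and $L\to\infty$.

Suppose that $\beta_\infty<\infty$. Case (a) is excluded because $\bar\beta\to\infty$. Taking limits in the bounds of Step 2 gives $\Lambda_\pm(\beta_\infty)=\Lambda(\beta_\infty)$ and $K_-(\beta_\infty)\le\rho\le K_+(\beta_\infty)$. By (4), some mixture has value at least $\Phi(1/\beta_\infty)$. So $1/\beta_\infty$ minimizes $\Phi$, and $\beta_\infty=\beta^*$. If $K_-(\beta^*)=K_+(\beta^*)$, the pair has type I by (4). Otherwise it has type II.

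Suppose that $\beta_\infty=\infty$. Then $x^*=0$ by (11), so $J^*=\Phi(0)$ and $R\le J^*$ almost surely under $\pi^\pm$. Since $\Phi(1/\beta)\ge J^*$,

$$\mathbb E_\pm e^{\beta(R-J^*)}\ge e^{\Lambda(\beta)-\beta J^*-2\eta}\ge\alpha e^{-2\eta}.$$

In the limit, $\mathbb P_\pm(R=J^*)\ge\alpha$. Every mixture then has $\Lambda_{\pi^\lambda}(y)\ge yJ^*-\rho$ for all $y>0$, so the pair has type I. This proves the claims.

**Step 5: Part 3.** Condition on the probes of a late epoch, and assume that they are good. A pair of type I gives gap $0$. A pair of type II consists of distinct policies, so it arises in case (c). The constants below may depend on the MDP, $\alpha$ and $\delta$. They are uniform over the finitely many pairs.

Let $D=\Lambda_+-\Lambda_-$. Then

$$D(\beta^*)=0,\qquad D'(\beta^*)=\frac{K_+(\beta^*)-K_-(\beta^*)}{\beta^*}>0.$$

By (13), $|D(\beta)|\le2\eta$. Since $\beta\to\beta^*$, we get $|\beta-\beta^*|\le C\eta\le L\eta$ in late epochs. Thus $\beta^*$ lies in the interval onto which the refinement projects.

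Let $\hat D,\hat D'$ be the estimates used in the refinement, and let $z$ be the larger of their errors. Suppose that $z\le D'(\beta^*)/4$. Then $\hat D'\ge D'(\beta^*)/2$ in late epochs, and Taylor's theorem gives

$$|\tilde\beta-\beta^*|\le\frac{|\hat D'\cdot(\beta-\beta^*)-\hat D|}{\hat D'}\le C(\eta^2+z).$$

For larger $z$, the bound $|\tilde\beta-\beta^*|\le C(\eta^2+z)$ still holds, because $|\tilde\beta-\beta^*|\le1$.

Put $m=L^2N$. By (11), $\eta^2\le CL^4/N=O(m^{-1/2})$. Apply Lemma 1 to the four evaluations in the last two steps of Algorithm 2, and use (1). For each $\ell\ge1$, with conditional probability at least $1-16e^{-\ell}$, the final estimates satisfy

$$|\hat K_\pm-K_\pm(\beta^*)|\le C\sqrt{\ell/m}.$$

Some weight has $\bar K=\rho$ at $\beta^*$, so the chosen weight has $|\bar K-\rho|\le2C\sqrt{\ell/m}$ there. The quadratic bound of Lemma 2 now gives $\mathrm{gap}\le C'\ell/m$.

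Integrating this tail bound, and using $n=O(m)$, yields

$$\mathbb E[\mathrm{gap}_n]\le O(1/m)+\delta/N^2=O(1/n).$$

Finally, take $\ell=2\log k$. The failure probabilities $16/k^2+\delta/4^k$ are summable, and $k\le\log_2n$. The Borel–Cantelli lemma gives the almost sure rate. $\square$

### A.4 Proof of Theorem 3

Each instance has a good and a bad absorbing state. A transition into the good state, including its self-loop, pays $1$. Other transitions pay $0$ unless stated otherwise.

**Part 1.** Rare atoms underlie the estimation lower bounds of Duchi & Namkoong (2021). Here we place the atom behind a combination lock, so that randomizing over actions cannot recover its value.

Put $p=1/(n\log n)$, $d=\lceil\log^2n\rceil$, $T=\lceil\log^3n\rceil$ and $\gamma=1-1/T$. Under either action, the initial state leads to a chain of $d$ states with probability $p$, and to the bad state otherwise. In each chain state, one secret action advances and the other leads to the bad state. The chain ends in the good state. The return is therefore $0$ or $b_{d+1}=1-o(1)$, and $J^*=b_{d+1}j(p)$.

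Draw the $d$ secret actions uniformly. With probability at least $1-1/\log n$, the learner never enters the chain. On this event its output is independent of the secret. Any fixed policy passes the chain with average probability $2^{-d}$. By concavity of $j$, the expected gap averaged over the secret is at least

$$(1-1/\log n)\,b_{d+1}\big(j(p)-j(p2^{-d})\big).$$

With $q=j(p)>p$, (7) gives $\rho=\mathrm{kl}(q\|p)\le q\log(1/p)$, so $j(p)\ge\rho/\log(1/p)$. Taking $\beta=d\log2$ in the definition of `EVaR` gives $j(p2^{-d})\le(\rho+1)/(d\log2)=o(1/\log n)$. Some secret therefore yields the claimed bound.

**Part 2.** We use the tree construction of Domingues et al. (2021), with rare successes as in Essakine & Vernade (2026), and the averaging argument of Auer et al. (2002).

A deterministic $A$-ary tree of depth $d$ has $m=A^{d+1}\ge SA/4$ leaf–action pairs, which we call arms. In instance $i$, arm $i$ reaches the good state with probability $p$, and every other arm does so with probability $p(1-\Delta)$. Failure leads to the bad state, and success gives return $b_d$.

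By (7), $\beta_p$ is continuous and $\beta_p\ge\rho/j(p)\to\infty$ as $p\to0$. For large $\beta$ we may thus choose $p$ with $\beta_p=b_d\beta$ and $j(p)\le1/2$. Then $\beta^*=\beta$, $p\le1/2$ and $1/p\ge e^{b_d\beta}$. For $n\ge m/p$, set $\Delta=\frac14\sqrt{m/(np)}$.

Let $\lambda_i$ be the probability that the output policy selects arm $i$, and let $N_i$ count the learner's pulls of that arm. In a reference instance $0$, every arm succeeds with probability $p(1-\Delta)$. The laws of the observations satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2p\Delta^2\,\mathbb E_0N_i$. By Pinsker's inequality and Cauchy–Schwarz,

$$\frac1m\sum_i\mathbb E_i\lambda_i\le\frac1m+\Delta\sqrt{\frac{np}m}\le\frac34.$$

By concavity of $j$ and (7), the gap in instance $i$ is at least

$$b_d(1-\lambda_i)\Delta\,pj'(p)\ge(1-\lambda_i)\Delta\rho/\beta^2.$$

Some instance thus has expected gap at least $\Delta\rho/(4\beta^2)$, which implies the claim.

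**Part 3.** The initial state has two actions. The safe action leads to a third absorbing state, and every transition into that state pays $1/2$. The risky action leads to the good state with probability $p$ and to the bad state otherwise. Every policy is equivalent to a mixture that takes the risky action with some probability $\lambda$.

Let $\kappa(p)=(1-2p)\log\frac{1-p}p$. Choose a nondegenerate compact interval $I\subset(0,1/2)$ on which $\kappa>\rho$. At $\beta=2\log\frac{1-p}p$, both actions have exponential moment $(1-p)/p$, and their values of $K$ are $0$ and $\kappa(p)$. By Lemma 2, this $\beta$ equals $\beta^*$, and the weight $\lambda^*(p)=\rho/\kappa(p)\in(0,1)$ is optimal.

By (5), $G_{\pi^\lambda}(x^*)=J^*$ and $G_{\pi^\lambda}'(x^*)=\kappa(p)(\lambda^*(p)-\lambda)$. By (1), $G''_{\pi^\lambda}\le2/(x^*)^3$ on $[x^*/2,\infty)$. A gradient step from $x^*$, with a sufficiently small fixed step size, therefore gives

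$$J^*-J(\pi^\lambda)\ge c_1(\lambda-\lambda^*(p))^2\qquad(p\in I,\ \lambda\in[0,1]).$$

Let $p$ and $p'=p+n^{-1/2}$ lie in $I$. Since $\kappa'<0$ on $I$, we have $\lambda^*(p')-\lambda^*(p)\ge c_2n^{-1/2}$. The KL divergence between the laws of $n$ episodes is bounded by a constant. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $E$. Apply it to the event that the output weight is closer to $\lambda^*(p')$ than to $\lambda^*(p)$. For $\phi_n(p)=\min\{1,n\,\mathbb E_p[\mathrm{gap}_n]\}$, we obtain

$$\phi_n(p)+\phi_n(p+n^{-1/2})\ge2c$$

with a constant $c>0$ that does not depend on the learner.

We finish as in the classical arguments on superefficiency (Bahadur, 1964). Integration over any subinterval $I'\subseteq I$ gives $\liminf_n\int_{I'}\phi_n\ge c|I'|$. By the reverse Fatou lemma, $\int_{I'}\limsup_n\phi_n\ge c|I'|$. Lebesgue's differentiation theorem then gives $\limsup_n\phi_n(p)\ge c$ for almost every $p\in I$. $\square$
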